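# Radial function manifolds with centers on the sphere: a short proof of the Sobolev rate for p ≥ 2, and counterexamples for radial targets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider approximation in $L^2(\mathbb B^d)$, $d\ge2$, by sums of $m$ radial functions centered on the unit sphere. Lin, Cao and Xu stated a sharp rate for the Sobolev class $W_p^r$ and for its radial subclass. We give a short proof of the rate $m^{-r/(d-1)}$ for the full class when $p\ge2$, and of their upper bound for all admissible $p$. Their theorem cannot be proved at full strength: for $d=3$ we show that its lower bound for the radial subclass is false. Their comparison with polynomial approximation fails for $d=2$ as well. The sharp rate for the full class with $p<2$ is not determined here.

**Keywords** radial function, rate of approximation, Sobolev class, tensor power, Nikodym set

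**MSC(2020)** 41A25, 41A30, 41A46

## 1 Introduction

The radial function manifold $\mathcal R_m$ consists of the sums
$$\sum_{l=1}^m g_l(|x-a_l|^2),\qquad a_l\in\mathbb S^{d-1},\quad g_l\in L^2([0,4]).$$
Both the centers and the profiles may depend on the function being approximated.

Maiorov found the order $m^{-r/(d-1)}$ for $L^2$ approximation of $W_2^r$, first by ridge functions [9] and then by radial functions [10]. Konovalov, Leviatan and Maiorov [7] treated ridge approximation of $W_p^r$ and of its radial subclass $W_p^{*,r}$. Put $s=r-d(1/p-1/2)_+$ and assume $s>0$. The main theorem of Lin, Cao and Xu [8, Theorem 1] asserts that the $L^2$ deviations satisfy
$$E(W_p^{*,r},\mathcal R_m)\sim E(W_p^r,\mathcal R_m)\sim m^{-s/(d-1)}.\tag{1}$$
They derive the lower bound from the claim [8, Theorem 2] that, with constants depending only on $d$,
$$cE(f,\mathcal P_{Cn})\le E(f,\mathcal R_{n^{d-1}})\quad\text{for all radial }f\in L^2(\mathbb B^d).\tag{2}$$

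The proof of (2) has a gap. After equation (4) of [8], the test polynomial $S$ is required to satisfy $\sum_i\pi_i(a_l;S)=0$ for each center. The weighted sums $\sum_i\pi_i(a_l;S)\gamma_i(r_l)$ are then discarded, although their weights depend on the arbitrary profiles $r_l$. The gap cannot be closed: we disprove the radial part of (1) for $d=3$, and (2) for $d=2$.

We also prove (1) for the full class when $p\ge2$. This proof occupies Lemmas 1–4 and Section 4.1, and does not use (2). Its outline is Maiorov's: project onto polynomials, parametrize the image, and find a sum of bumps far from it. Lemmas 2 and 3 are versions of [10, Lemma 7.1 and Theorem 5.1], proved directly here. The main simplification is Lemma 4. The usual method [9, 10], still used in the recent work [6], counts sign patterns of polynomials in the manner of Warren [12]. We need only the dimension of a span of tensor powers and one expectation.

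Tensor powers were used in a similar way by Barvinok [1], and counting monomials in place of Warren's theorem goes back to Rónyai, Babai and Ganapathy [11]. Our three-dimensional counterexample adapts Fefferman's idea [5] of moving wave packets into a set of small measure.

Section 2 contains notation and lemmas, Section 3 states the results, and Section 4 proves them.

## 2 Preliminaries

Let $d\ge2$, $r\in\mathbb N$, $1\le p\le\infty$ and $s>0$. The class $W_p^r$ is defined by $\sum_{|\mathbf k|=r}\|D^{\mathbf k}f\|_{L^p(\mathbb B^d)}\le1$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb B^d)$, and
$$E(f,U)=\inf_{u\in U}\|f-u\|,\qquad E(W,U)=\sup_{f\in W}E(f,U).$$
Let $\mathcal P_n$ be the polynomials of degree at most $n$, and $\Pi_n$ the orthogonal projection onto them. Surface measure on the sphere is $\sigma$. Noninteger subscripts of $\mathcal P$ and $\mathcal R$ are rounded down. Complex profiles may be used for a real target, since taking real parts does not increase the error.

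We begin with the classical Jackson estimate.

**Lemma 1.** *For $n\ge r$ we have $E(W_p^r,\mathcal P_n)\le Cn^{-s}$.*

*Proof.* Subtract a polynomial of degree less than $r$, and extend $f$ with bounded Sobolev norm and support in a fixed compact subset of $(-2,2)^d$. The substitution $x_i=2\cos\theta_i$ gives a periodic function, even in each variable. Jackson's theorem provides cosine polynomials $T_k$ of degree $k$ with $L^p$ error $O(k^{-r})$. Nikolskii's inequality gives $\|T_{2k}-T_k\|_2\le Ck^{-s}$. Sum over $k=n,2n,4n,\dots$ and return to the variable $x$. □

The next lemma transfers this estimate to $\mathcal R_m$.

**Lemma 2.** *For $n\ge1$ we have $\mathcal P_n\subset\mathcal R_{Cn^{d-1}}$.*

*Proof.* Let $U$ be the span of the functions
$$|x-a|^{2k}=(1+|x|^2-2x\cdot a)^k,\qquad a\in\mathbb S^{d-1},\ k\le n.$$
As functions of $a$, these are spherical polynomials of degree at most $n$, which form a space of dimension $O(n^{d-1})$. By Lagrange interpolation in $a$, that many fixed centers suffice to span $U$.

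Let $Y$ be a homogeneous harmonic polynomial of degree $j\le k$. By the Funk–Hecke formula,
$$\int(x\cdot a)^iY(a)\,d\sigma(a)=c_{ij}|x|^{i-j}Y(x),$$
where $c_{jj}\ne0$, and $c_{ij}=0$ unless $i-j$ is even and nonnegative. Hence $\int|x-a|^{2k}Y(a)\,d\sigma(a)$ is $Y(x)$ times a polynomial in $|x|^2$ of exact degree $k-j$. So $U$ contains $|x|^{2l}Y(x)$ whenever $l+j\le n$, and therefore contains $\mathcal P_n$. □

For $e\in\mathbb S^{d-1}$, let $V_e=\{g(|x-e|^2):g\in L^2([0,4])\}$. Polynomials of degree $N$ detect only $O(N)$ dimensions of this space.

**Lemma 3.** *There is an integer $C_0=C_0(d)$ such that $\dim\Pi_NV_e\le C_0N$ for $N\ge1$.*

*Proof.* Write $x=e-2\cos\tau\,(e\cos\theta+\xi\sin\theta)$, where $\xi$ is a unit vector orthogonal to $e$. The ball corresponds to $0\le\theta<\tau<\pi/2$. For $q\in\mathcal P_N$,
$$\int_{\mathbb B^d}g(|x-e|^2)q(x)\,dx=\int_0^{\pi/2}g(4\cos^2\tau)\,w(\tau)\left[\int_0^\tau\!\!\int q(x)\sin^{d-2}\theta\,d\xi\,d\theta\right]d\tau,$$
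where $w(\tau)=2\sin\tau\,(2\cos\tau)^{d-1}$. The bracket equals $T_1(\tau)+\tau T_2(\tau)$ for trigonometric polynomials $T_1,T_2$ of degree at most $2N+d$. Thus $O(N)$ linear functionals of $g$ determine all these moments. □

The following lemma replaces the counting of sign patterns.

**Lemma 4.** *Let $y:\mathbb C^L\times\mathbb R^k\to\mathbb C^M$ be linear in its first argument and polynomial of degree at most $N$ in its second. Suppose that $(LN+1)^k\le2^L$. Then there is a vector $\omega\in\mathbb C^M$, with all coordinates of modulus one, such that every value of $y$ satisfies*
$$|\langle\omega,y\rangle|\le\sqrt{8L}\,|y|.$$

*Proof.* The vector-valued polynomial $y^{\otimes L}$ has at most $\binom{2L-1}{L}(LN+1)^k\le8^L$ monomials. Its values therefore lie in a subspace of dimension at most $8^L$. Let $Q$ be the orthogonal projection onto that subspace.

Choose the $\omega_i$ independently and uniformly on the unit circle. Distinct monomials in $\omega$ are orthonormal, and each occurs at most $L!$ times among the coordinates of $\omega^{\otimes L}$. By Cauchy–Schwarz, $\mathbb E|\langle\omega^{\otimes L},v\rangle|^2\le L!$ for every unit vector $v$. Summing over an orthonormal basis of the subspace, we find an $\omega$ with $|Q\omega^{\otimes L}|^2\le8^LL!\le(8L)^L$. For every value of $y$,
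$$|\langle\omega,y\rangle|^{2L}=|\langle Q\omega^{\otimes L},y^{\otimes L}\rangle|^2\le(8L)^L|y|^{2L}.\qquad\square$$

The counterexamples use standard formulas for Bessel functions [13] and two published results.

- **Nikodym sets** ([4]; see also [3]). There is a null set in $\mathbb R^2$ that contains, for every $y\in\mathbb R^2$, a punctured line $\{y+\tau e:\tau\ne0\}$ with $|e|=1$.
- **Separated designs** ([2, Theorem 1]). For each $n$ there is a finite set in $\mathbb S^2$, with mutual distances at least $c/n$, on which every polynomial of degree at most $n$ has the same mean as on $\mathbb S^2$. Here $c>0$ is absolute.

## 3 Main results

The first theorem gives the upper bounds in (1), and the sharp order for the full class when $p\ge2$.

**Theorem 1.** *Let $d\ge2$, $r\in\mathbb N$, $1\le p\le\infty$ and $s>0$. There are $c,C>0$, depending only on $d,r,p$, such that for all large $m$,*
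$$c\,m^{-r/(d-1)}\le E(W_p^r,\mathcal R_m)\le C\,m^{-s/(d-1)}.$$
*In particular, $E(W_p^r,\mathcal R_m)\sim m^{-r/(d-1)}$ for $2\le p\le\infty$.*

The second theorem shows that (1) is false as stated.

**Theorem 2.** *Let $d=3$, $r\in\mathbb N$, $1\le p\le\infty$ and $s>0$. Then*
$$E(W_p^{*,r},\mathcal R_m)=o(m^{-s/2})\qquad(m\to\infty).$$

The third gives an independent and explicit counterexample to (2).

**Theorem 3.** *Let $d=2$ and $C_1\ge1$. There are $K>0$ and a sequence of integers $m\to\infty$ along which $f_m(x)=J_0(Km|x|)$ satisfies*
$$E(f_m,\mathcal R_m)=o(\|f_m\|),\qquad E(f_m,\mathcal P_{C_1m})\ge\tfrac16\|f_m\|.$$

We neither prove nor disprove the lower bound in (1) for the full class with $p<2$, or for the radial class with $d\ne3$.

## 4 Proofs of the main results

### 4.1 Proof of Theorem 1

The upper bound follows from Lemmas 1 and 2.

For the lower bound, divide a fixed cube in $\mathbb B^d$ into $M=n^d$ equal cubes. Place in them translates $\psi_1,\dots,\psi_M$ of a fixed real smooth bump, rescaled so that $\|\psi_i\|=1$. If $|\omega_i|=1$ for all $i$, then
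$$f=M^{-1/2}\sum_i\omega_i\psi_i$$
has norm one, and its derivatives of order $r$ are bounded by $Cn^r$. By Lemma 1 there is an integer $K=K(d,r)$ such that $\|f-\Pi_Nf\|\le1/4$ for $N=Kn$. We take $n=\lceil(64C_0Km)^{1/(d-1)}\rceil$.

Let $q_1,\dots,q_{C_0N}$ span $\Pi_NV_e$. The projection $\Pi_N$ commutes with rotations. So every sum $R$ of $2m$ radial functions, with complex profiles and centers on the sphere, satisfies
$$\Pi_NR(x)=\sum_{l=1}^{2m}\sum_{j=1}^{C_0N}c_{lj}\,q_j(O_lx)$$
for some scalars $c_{lj}$ and orthogonal matrices $O_l$.

The vector $y=(\langle\Pi_NR,\psi_i\rangle)_{i\le M}$ is linear in the $L=2C_0mN$ scalars. It is polynomial of degree at most $N$ in the $k=2d^2m$ matrix entries. Since $L\le CN^d$, the condition $(LN+1)^k\le2^L$ holds for large $m$. Take $\omega$ from Lemma 4. As $8L\le M/4$, Bessel's inequality gives, for every such $R$,
$$|\langle f,\Pi_NR\rangle|\le\sqrt{8L/M}\,|y|\le\tfrac12\|\Pi_NR\|.$$
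Hence $\|f-\Pi_NR\|\ge\sqrt3/2$, and
$$\|f-R\|\ge\|\Pi_Nf-\Pi_NR\|\ge\tfrac{\sqrt3}2-\tfrac14>\tfrac12.$$
It follows that $\operatorname{Re}f$ or $\operatorname{Im}f$ is at distance at least $1/4$ from $\mathcal R_m$. After division by $Cn^r$, that function belongs to $W_p^r$. □

### 4.2 Proof of Theorem 2

A radial wave of frequency $N$ is an average of spherical waves centered at all points of $\mathbb S^2$. We keep only centers on thin parallel strips. This creates diffracted waves, which we direct into a neighborhood of a Nikodym set and cancel with a few more centers.

In this subsection, $C$ is absolute until the final step. Constants in $O(\cdot)$ may depend on fixed parameters, but not on $N$. A quantity is *negligible* if it is uniformly $O(N^{-j})$ for every $j$. We write $\Delta$ for the Laplacian of $\mathbb S^2$.

**Lemma 5.** *Let $0<\varepsilon<1$ and $T>1$. For large $N$ there are smooth functions $\mu$ and $\nu_t$ $(1\le t\le T)$ on $\mathbb S^2$, all supported in one set $X$, such that:*

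1. *the $1/N$-neighborhood of $X$ has area at most $C\varepsilon$;*
2. *$\|e^{-it\Delta/N}\mu-\nu_t-1\|_{L^2(\mathbb S^2)}\le C\varepsilon$;*
3. *for each $j\ge0$, the spatial derivatives of $\mu$ and $\nu_t$ of order $j$ are $O(N^{2j/3})$, and $\partial_t^j\nu_t=O(N^{j/3})$.*

*Proof.* Choose a smooth function $\beta(u)=\sum_k\beta_ke^{iku}$ with $\beta_0=1$ and support in $[0,\varepsilon]+2\pi\mathbb Z$. Fix $K$ with $\sum_{|k|>K}|\beta_k|\le\varepsilon$.

Let $G\subset\mathbb R^2$ be an open set of area less than $\varepsilon$ containing a Nikodym set. By compactness there is $\delta\in(0,1)$ such that each $y$ with $|y|\le1$ has a unit vector $e$ satisfying
$$D(y,2\delta)+\tau e\subset G\qquad(2\le|\tau|\le2KT).\tag{3}$$
Here $D(y,\rho)$ is the disc with center $y$ and radius $\rho$.

Put $h=N^{-1/3}$, and take an $h$-dense set of at most $Ch^{-2}$ points $z\in\mathbb S^2$. Around each, use the chart $y\mapsto\exp_z(hy)$, $|y|\le2KT+3$. In these charts,
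$$d\sigma\le h^2\,dy,\qquad N^{-1}\Delta=h\Delta_y+h^3\mathcal L,$$
where $\mathcal L$ is a second-order operator with coefficients $O(1)$.

Take a nonnegative partition of unity $\{\chi_j\}$ with at most $C(\delta h)^{-2}$ members and bounded overlap. We require each member to be supported in a cap of radius $\delta h/2$, with derivatives of order $l$ of size $O(h^{-l})$. Assign to $\chi_j$ a chart in which its support lies in $D(y_j,\delta)$ with $|y_j|\le1$. Let $e_j$ be given by (3) for $y_j$.

Writing each summand in its own chart, define for $0\le t\le T$
$$\mu=\sum_j\chi_j(y)\,\beta(e_j\cdot y/h),\qquad \nu_t=\sum_j\sum_{0<|k|\le K}\beta_kw_{jk},$$
$$w_{jk}(t,y)=\chi_j(y+2tke_j)\,e^{i(ke_j\cdot y+tk^2)/h}.$$
Each point of the sphere lies in $O(1)$ of the supports. This gives property 3.

Direct differentiation shows that $(\partial_t+ih\Delta_y)w_{jk}=O(h)$, and also $h^3\mathcal Lw_{jk}=O(h)$. Therefore
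$$(\partial_t+iN^{-1}\Delta)(1+\nu_t)=O(h).$$
Moreover $|1+\nu_0-\mu|\le\varepsilon$, because $\sum_j\chi_j=1$. Duhamel's formula and the unitarity of $e^{-it\Delta/N}$ give property 2.

Let $X$ be the union of the supports of $\mu$ and $\nu_t$, $1\le t\le T$. A distance $1/N$ on the sphere is at most $2h^2$ in a chart. By (3), for $t\ge1$ and $k\ne0$, the support of $w_{jk}$ enlarged by this amount lies in the chart's copy of $G$. These copies have total area at most $C\varepsilon$.

The $j$th summand of $\mu$ is supported on strips of width $\varepsilon h$ and period $2\pi h$ inside $D(y_j,\delta)$. Its enlarged support has spherical area at most $C\varepsilon\delta^2h^2$. Summing over $j$ proves property 1. □

For an odd function $F$, put $[F](x)=F(|x|)/|x|$, so that $\|[F]\|^2=2\pi\|F\|_{L^2(-1,1)}^2$. We write $\varphi(D)$ for the Fourier multiplier on $\mathbb R$ with symbol $\varphi$.

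**Lemma 6.** *Let $0<\varepsilon,\eta<1/4$, and let $\varphi\in C_c^\infty(0,1)$ satisfy $|\varphi|\le1$. For large $N$, every odd $H$ supported in $[-1+2\eta,1-2\eta]$ with $\|H\|_2\le1$ satisfies*
$$E\big([\varphi(|D|/N)H],\mathcal R_{C\varepsilon N^2}\big)\le C\varepsilon.$$

*Proof.* Choose $T$ with $\operatorname{supp}\varphi\subset(1/T,1)$, and take $\mu,\nu_t,X$ from Lemma 5. By property 3, truncating their spherical harmonic expansions at degree $N^{7/10}$ changes $\mu$ and $\nu_t$ negligibly.

*Step 1: an integral over centers.* For real $\lambda$ and $|x|<1$, put
$$S_\lambda v(x)=\frac{\lambda}{4\pi}\int_{\mathbb S^2}\frac{e^{i\lambda(|x-a|-1)}}{|x-a|}\,v(a)\,d\sigma(a),\qquad \check v(a)=v(-a).$$
Then $|S_\lambda v|\le|\lambda|\,\|v\|_\infty$ and $S_\lambda1=\sin(\lambda|x|)/|x|$.

Let $j_k$ and $h_k^{(1)}$ be the spherical Bessel and Hankel functions, and put $b_k(\lambda)=i^{k+1}\lambda e^{-i\lambda}h_k^{(1)}(\lambda)$. For $\lambda>0$ and spherical harmonics $Y,Z$ of degree $k$, the addition theorem gives
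$$S_\lambda Y+S_{-\lambda}\check Z=(-i)^k\lambda j_k(\lambda|x|)\,\big(b_kY-\overline{b_k}Z\big)(x/|x|).\tag{4}$$

With $\kappa=k(k+1)$, we have
$$b_k(\lambda)=e^{i\kappa/(2\lambda)}+O(N^{-1/5})\qquad(k\le N^{7/10},\ \lambda\ge N/T).\tag{5}$$
To see this, note that $e^{i\lambda}b_k$ solves $y''+Vy=0$ with $V=1-\kappa/\lambda^2$. The difference $z=e^{i\lambda}(b_k-e^{i\kappa/(2\lambda)})$ tends to zero at infinity together with $z'$, and
$$|z''+Vz|\le\kappa\lambda^{-3}+\kappa^2\lambda^{-4}.$$
Since $V\ge1/2$ and $V'\ge0$, the derivative of $(|z'|^2+V|z|^2)^{1/2}$ is at least $-|z''+Vz|$. Integration from $\lambda$ to infinity proves (5).

Now let $N/T\le\lambda\le N$. By (4),
$$S_\lambda\mu+S_{-\lambda}\check\nu_{N/\lambda}-S_\lambda1=\sum_{k\le N^{7/10}}(-i)^k\lambda j_k(\lambda|x|)\,v_k(\lambda,x/|x|)+\text{negligible}.$$
Here $v_k=b_k\mu^{(k)}-\overline{b_k}\,\nu_{N/\lambda}^{(k)}-\delta_{k0}$, and superscripts denote harmonic components. For $t=N/\lambda$, the operator $e^{-it\Delta/N}$ acts in degree $k$ as multiplication by $e^{i\kappa/\lambda}$. Multiplying $v_k$ by $e^{i\kappa/(2\lambda)}$ and using (5) and property 2, we obtain
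$$\sum_k\|v_k(\lambda,\cdot)\|_{L^2(\mathbb S^2)}^2\le C\varepsilon^2.$$

Put
$$c(\lambda)=\frac{\varphi(\lambda/N)}{\pi}\int H(\tau)\sin\lambda\tau\,d\tau,\qquad u=\int_0^\infty c(\lambda)\big(S_\lambda\mu+S_{-\lambda}\check\nu_{N/\lambda}\big)\,d\lambda.$$
Then $\|c\|_2\le1$ and $[\varphi(|D|/N)H]=\int_0^\infty c(\lambda)S_\lambda1\,d\lambda$. Plancherel's formula for the Hankel transform states that
$$\int_0^\infty\Big|\int_0^\infty\lambda j_k(\lambda\rho)w(\lambda)\,d\lambda\Big|^2\rho^2\,d\rho=\frac\pi2\int_0^\infty|w|^2.$$
Together with the orthogonality of spherical harmonics, it yields
$$\big\|u-[\varphi(|D|/N)H]\big\|\le C\varepsilon.$$

*Step 2: removing the singularity.* We have $u(x)=\int\Gamma(a,|x-a|)\,|x-a|^{-1}d\sigma(a)$, where
$$\Gamma(a,\rho)=\frac1{4\pi}\int_0^\infty\lambda c(\lambda)\Big(e^{i\lambda(\rho-1)}\mu(a)-e^{-i\lambda(\rho-1)}\nu_{N/\lambda}(-a)\Big)d\lambda.$$
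Let $\rho\le\eta$, and insert the definition of $c$. The resulting phases are $\pm\lambda(1-\rho\pm\tau)$, and $1-\rho\pm\tau\ge\eta$ on the support of $H$. By property 3, each integration by parts in $\lambda$ gains a factor $N^{-2/3}$. So $\Gamma$ is negligible for $\rho\le\eta$.

Fix a smooth function $\zeta$ that vanishes near $0$ and equals $1$ for $\rho\ge\eta$. Put $g_a(\rho)=\zeta(\rho)\Gamma(a,\rho)/\rho$. Then $u$ differs negligibly from $\int g_a(|x-a|)\,d\sigma(a)$.

*Step 3: finitely many centers.* Under the substitution $\rho^2=2-2\cos\theta$, the functions $\zeta(\rho)e^{\pm i\lambda\rho}/\rho$ become smooth, even and periodic in $\theta$. Since $|\lambda\,d\rho/d\theta|\le N$, integration by parts shows that their Fourier coefficients of order $|k|>2N$ are $O(|k|^{-j})$ for every $j$. Each therefore differs negligibly on $[0,2]$ from a polynomial of degree $2N$ in $\rho^2$.

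Recall that $|x-a|^2=1+|x|^2-2x\cdot a$, and truncate $\mu$ and $\nu_t$ as above. We see that $a\mapsto g_a(|x-a|)$ differs negligibly from a spherical polynomial of degree $3N$, uniformly in $x$. If $A$ is a separated design of degree $3N$, then $u$ differs negligibly from
$$\frac{4\pi}{\#A}\sum_{a\in A}g_a(|x-a|).$$
Only centers in $X\cup(-X)$ contribute. By separation and property 1, there are at most $C\varepsilon N^2$ of them. □

Next we remove the restrictions on support and frequency.

**Lemma 7.** *Let $\varepsilon>0$. For large $n$, every odd $F\in C^1[-1,1]$ with $\|F\|_2\le1$ and $\|F'\|_2\le n$ satisfies $E([F],\mathcal R_{\varepsilon n^2})\le\varepsilon$.*

*Proof.* Let $1/\eta$ be a large fixed integer, and put $N=n/\eta$. Choose smooth even cutoffs $\chi,\psi$ with values in $[0,1]$ as follows:

- $\chi=1$ for $|\tau|\le1-3\eta$, and $\chi=0$ for $|\tau|\ge1-2\eta$;
- $\psi=1$ for $|\lambda|\le1/4$, and $\psi=0$ for $|\lambda|\ge1/2$.

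Put $H=\chi F$ and $\varphi(\lambda)=\psi(\lambda)-\psi(\lambda/\eta^2)$ for $\lambda>0$. On $[-1,1]$,
$$F=F_0+\varphi(|D|/N)H+(1-\psi(D/N))H,\qquad F_0=(1-\chi)F+\psi\big(D/(\eta n)\big)H.$$
For large $n$ we have $\|H'\|_2\le2n$, so the third term has norm at most $8\eta$. Apply Lemma 6 to the second term, with $\eta^3$ in place of $\varepsilon$. This costs $C\eta n^2$ centers and an error $C\eta^3$.

The first term satisfies $\|\sqrt{1-\tau^2}\,F_0'\|_2\le C\sqrt\eta\,n$. In terms of orthonormal Legendre coefficients,
$$\int_{-1}^1(1-\tau^2)|F_0'|^2\,d\tau=\sum_kk(k+1)|\widehat F_0(k)|^2.\tag{6}$$
So $F_0$ is within $C\eta^{1/4}$ of an odd polynomial $P$ of degree at most $\eta^{1/4}n$. The function $[P]$ is a polynomial, and by Lemma 2 it needs at most $C\eta^{1/2}n^2$ centers. Taking $\eta$ small enough proves the lemma. □

We can now finish the proof of Theorem 2. From here on, $C$ may depend on $r$ and $p$.

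Let $f\in W_p^{*,r}$. Extend it to $2\mathbb B^3$ with derivatives of order $r$ bounded in $L^p$, and average over rotations to make the extension radial. Its projections $q_k$ onto $\mathcal P_k$ in $L^2(2\mathbb B^3)$ are radial. By Lemma 1, their errors are at most $Ck^{-s}$.

Fix an integer $K>1$. Then $q_{Kn}-q_n=[F]$ for an odd polynomial $F$ of degree at most $Kn+1$, with $\|F\|_{L^2(-2,2)}\le Cn^{-s}$. Identity (6), rescaled to $(-2,2)$, gives $\|F'\|_{L^2(-1,1)}\le CKn^{1-s}$.

Apply Lemma 7 to $F/(CKn^{-s})$ with $\varepsilon=K^{-s-1}$, and apply Lemma 2 to $q_n$. Since $\|f-q_{Kn}\|\le C(Kn)^{-s}$, we obtain
$$E(W_p^{*,r},\mathcal R_{Cn^2})\le CK^{-s}n^{-s}\qquad(n\ge n_0(K)).$$
The constants $C$ do not depend on $K$, and $K$ is arbitrary. □

### 4.3 Proof of Theorem 3

Fix a large integer $L$. For $0\le k\le L<K<L+1$, put
$$\phi_k(K)=\sqrt{K^2-k^2}-k\arccos(k/K).$$
The derivatives $\phi_k'=\sqrt{K^2-k^2}/K$ are linearly independent, as their branch points show. A nontrivial integer combination of the $\phi_k$ is therefore analytic and nonconstant. So we can choose $K$ such that $2\pi,\phi_0(K),\dots,\phi_L(K)$ are rationally independent.

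Put $\lambda=Km$. The asymptotic formulas of Hankel and Debye give
$$J_{km}(\lambda)=\Big(\frac{2}{\pi m\sqrt{K^2-k^2}}\Big)^{1/2}\Big(\cos\big(m\phi_k(K)-\tfrac\pi4\big)+o(1)\Big),\qquad0\le k\le L.$$
By Kronecker's theorem, there is a sequence $m\to\infty$ along which the cosine tends to $1$ for $k=0$ and to $0$ for $1\le k\le L$. For $k>L$, Kapteyn's inequality gives $|J_{km}(\lambda)|\le\gamma^{km}$ with a fixed $\gamma<1$.

Take $a_l=e^{2\pi il/m}$ and $x=\rho e^{i\theta}$. Neumann's addition theorem gives
$$\frac1{mJ_0(\lambda)}\sum_{l=1}^mJ_0(\lambda|x-a_l|)-f_m(x)=2\sum_{k\ge1}\frac{J_{km}(\lambda)}{J_0(\lambda)}\,J_{km}(\lambda\rho)\cos km\theta.$$
Lommel's integral is
$$\|J_j(\lambda|\cdot|)\|^2=\pi\big(J_j^2-J_{j-1}J_{j+1}\big)(\lambda).$$
It shows that $\lambda\|f_m\|^2\to2$. With Debye's formula, it also gives $\|J_{km}(\lambda|\cdot|)\|^2=O(1/\lambda)$ for $k\le L$. Thus the terms with $k\le L$ have norm $o(\|f_m\|)$, and the remaining terms are exponentially small. This proves the first assertion.

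For the second, let $P=\Pi_{C_1m}f_m$. Fix a smooth cutoff $0\le\chi\le1$, compactly supported in $\mathbb B^2$ and equal to $1$ for $|x|\le1/2$. Lommel's integral gives $\langle f_m,\chi f_m\rangle\ge\frac13\|f_m\|^2$ for large $m$. The function $f_m$ satisfies $\Delta_xf_m=-\lambda^2f_m$, so Bernstein's interior inequality gives
$$|\langle P,\chi f_m\rangle|=\lambda^{-2}|\langle\Delta_x(\chi P),f_m\rangle|\le C(C_1/L)^2\|f_m\|^2,$$
with $C$ absolute. If $L$ was chosen large enough, this is at most $\frac16\|f_m\|^2$. Hence $\|f_m-P\|\ge\frac16\|f_m\|$. □
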